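\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{exmp}{Example}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic Policy Gradients With Multiple Deterministic State Transitions: The Critical Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markov decision processes on a torus in which the next state is produced by one of finitely many smooth deterministic maps, or is drawn from a smooth density. Cai, Pan and Tang gave a sufficient condition for the deterministic policy gradient to exist when there is one such map, and asked what happens when there are several.

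We determine the critical discount factor. Multiply the probability of each deterministic $t$-step trajectory by the norm of its Jacobian, and let $\Lambda$ be the exponential growth rate of the $\ell^2$ norm of these numbers. We consider a Fourier class of rewards that contains all smooth ones. In \emph{every} MDP, under a controllability condition, the policy gradient can fail to exist when $\gamma\Lambda>1$. In \emph{almost every} MDP with invertible closed-loop Jacobians, it exists and has the usual closed form when $\gamma\Lambda<1$. This holds for all initial distributions and all policy parameters outside a set whose codimension is at least the state dimension.

For $N$ equally likely transitions with Lipschitz constant $L$, the classical condition $\gamma L<1$ thus becomes $\gamma L<\sqrt N$. Open sets of examples show that this cannot be improved even for trigonometric rewards.
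\end{abstract}

\section{Introduction}

Many reinforcement learning methods for continuous control improve a deterministic policy by gradient ascent. They rest on the deterministic policy gradient (DPG) theorem \cite{silver}, which underlies DDPG \cite{lillicrap} and assumes that the next state has a density differentiable in the action. A simulator rarely provides such a density. It applies a deterministic map, possibly selected at random from a finite list of modes or disturbances.

Cai, Pan and Tang \cite{cai} considered one deterministic map mixed with a density. They showed that the gradient can be infinite, and gave a range of discount factors in which it exists. Their condition, like those in the theory of Lipschitz MDPs \cite{hinderer,asadi}, makes the discount beat the growth of perturbations along trajectories. In an unstable or chaotic system this rules out discount factors near $1$, and the objective can indeed be fractal there \cite{wang}. The case of multiple deterministic transitions was left open in \cite{cai}. This is the question we address:\\
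{\em With several deterministic state transitions, for exactly which discount factors does the policy gradient exist?}

The derivative of the value function is formally a sum over a branching tree of trajectories. The classical argument bounds this sum by the $\ell^1$ norm of its terms. We show that the $\ell^2$ norm decides the question, because in a typical MDP different branches cancel as if they had independent signs. No hyperbolicity or mixing is assumed, and the transition probabilities may depend on the state and the action.

The contributions are the following, with $\Lambda$ the $\ell^2$ growth rate defined in \eqref{Lambda}.
\begin{itemize}
\item We prove that $1/\Lambda$ is a barrier for every controllable MDP (Theorem \ref{barrier}).
\item We prove that almost every MDP attains this barrier (Theorem \ref{main}). The two results identify the critical discount factor, and they also apply to a deterministic simulator with finitely supported exploration noise.
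\item We show that the threshold cannot be raised by restricting to smooth rewards (Theorem \ref{smooth}).
\end{itemize}

\section{Preliminaries}

The state space is $\cS=\R^n/\Z^n$ and the action space is $\mathcal A=\R^{n'}$. From state $s$ under action $a$, the next state is $T_i(s,a)$ with probability $f_i(s,a)$, for $1\le i\le N$. The remaining mass, possibly zero, has density $p(s'|s,a)$, so that $\sum_if_i+\int p\,ds'=1$. The functions $T_i$, $f_i$, $p$ and the policy $(\theta,s)\mapsto\mu_\theta(s)$, $\theta\in\R^d$, are smooth, meaning $C^\infty$. The transition model of \cite{cai} is the case $N=1$.

For a reward $r(s,a)$ and a discount factor $\gamma\in(0,1)$, let $V_\theta$ and $Q_\theta$ be the value and action-value functions of $\mu_\theta$. For an initial distribution $p_0$, put $J(\theta)=\int V_\theta\,dp_0$, and let $\rho_\theta=\sum_{t\ge0}\gamma^t\,\mathrm{law}(s_t)$ be the discounted state distribution.

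We write $F_i(s)=T_i(s,\mu_\theta(s))$, $f_i(s)=f_i(s,\mu_\theta(s))$ and $r_\theta(s)=r(s,\mu_\theta(s))$, with a superscript $\theta$ when needed. The Bellman equation is
\begin{equation}\label{bellman}
V_\theta=r_\theta+\gamma(P_\theta+K_\theta)V_\theta,\qquad P_\theta u=\sum_if_i\cdot(u\circ F_i),\qquad K_\theta u(s)=\int p(s'|s,\mu_\theta(s))u(s')\,ds'.
\end{equation}
For a word $w=w_1\cdots w_t$ over $\{1,\dots,N\}$, let $F_w=F_{w_t}\circ\dots\circ F_{w_1}$, and let $f_w(s)$ be the probability of making these $t$ transitions from $s$. Define
\begin{equation}\label{Lambda}
\Lambda(\theta)=\lim_{t\to\infty}\Big(\max_s\sum_{|w|=t}f_w(s)^2\,\|DF_w(s)\|^2\Big)^{1/(2t)} .
\end{equation}
By submultiplicativity the limit exists and is upper semicontinuous. If $F_i$ is $L_i$-Lipschitz, then $\Lambda^2\le\sum_i(\max f_i)^2L_i^2$.

For $m\in\Z^n$ let $e_m(s)=e^{2\pi \mathrm i\,m\cdot s}$ and $\br m=1+|m|$. A reward is \emph{admissible} if it is $C^1$ and, for some $\eps>0$, the norm
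\[
\|r_\theta\|_\eps=\sum_m\br m^{1+\eps}|\widehat{r_\theta}(m)|
\]
is locally bounded in $\theta$. This is slightly stronger than Barron's condition \cite{barron}. Every smooth reward is admissible.

\subsection{Why is differentiating along trajectories not enough?}

The next example has a range of discount factors in which termwise differentiation fails but a weak derivative survives.

\begin{exmp}\label{example}
Let $s=(x,y_1,\dots,y_N)$, and let $L\ge3$ be an integer. Suppose that the closed-loop maps are $A_i(x,y)=(Lx+y_i,y)$, each with probability $1/N$. Then $\Lambda=L/\sqrt N$. For the reward $\cos2\pi x$,
\[
V(s)=\sum_w(\gamma/N)^{|w|}\cos(2\pi\zeta_w\cdot s),
\]
where the frequencies $\zeta_w$ are distinct and of size comparable to $L^{|w|}$. The gradients of the terms are summable in sup norm only if $\gamma L<1$. By Parseval's identity, $V$ has a square-integrable gradient if and only if $\gamma L<\sqrt N$.
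\end{exmp}

Nonlinear maps have no such orthogonality, and the DPG theorem calls for a pointwise derivative. We will obtain both the cancellation and the pointwise bound for typical transitions.

\subsection{Almost every MDP}

Fix a smooth function $\varphi$ supported in $(-2,2)^{n+n'}$ and equal to $1$ on $[-1,1]^{n+n'}$. Let $\xi_{i,j,c}\in\R^n$ be independent random vectors with a common smooth density supported in the unit ball. For $z=(s,a)$ put
\begin{equation}\label{field}
g_i(z)=\sum_{j\ge3}\frac1{j!}\sum_{c\in(\Z/2^j\Z)^n\times\Z^{n'}}\varphi(2^jz-c)\,\xi_{i,j,c}.
\end{equation}
We call $j$ the \emph{level} of the coefficient $\xi_{i,j,c}$. The functions $g_i$ are smooth, and they are as small as we like if the density is supported near $0$.

A statement holds for \emph{almost every MDP} if, for every choice of $T_i$, $f_i$, $p$ and of the policy class, it holds with probability one after each $T_i$ is replaced by $T_i+g_i$. This is prevalence in the sense of \cite{hsy}. The perturbation is drawn once and then fixed, so it adds no noise to the dynamics.

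\section{A Barrier for Every MDP}

A negative result requires that the parameters can move the state.

\medskip
\noindent{\bf Condition A.1}: There is a word $v$ such that $F_v(\cS)=\cS$ and, at every $s$, $f_v(s)>0$ and $\partial_\theta F_v(s)$ has rank $n$.
\medskip

The word may be long, so the action dimension may be smaller than $n$.

\begin{theorem}\label{barrier}
Consider any MDP and any $\theta_0$ that satisfies Condition A.1. If $\gamma\Lambda(\theta_0)>1$, there are an admissible reward $r(s)$ and an initial density $p_0$ such that
\[
\limsup_{\theta\to\theta_0}\frac{|J(\theta)-J(\theta_0)|}{|\theta-\theta_0|}=\infty .
\]
\end{theorem}

Appendix \ref{appA} contains the proof. The difficulty is that derivatives along different trajectories might cancel. Averaging finite differences over the step size replaces them by a nonnegative measure, whose Fourier coefficients must detect its atoms.

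\section{Deterministic Policy Gradients With Multiple Deterministic State Transitions}

The positive result uses a different condition.

\medskip
\noindent{\bf Condition A.2}: The Jacobian $DF_i(s)$ is invertible for all $i$ and $s$.
\medskip

For a given policy it holds, for instance, for Euler discretizations $T_i(s,a)=s+\Delta\,X_i(s,a)$ with a small step $\Delta$.

\begin{theorem}\label{main}
For almost every MDP there is a set $Z\subset\R^d$ of Hausdorff dimension at most $d-n$, empty if $d<n$, with the following property. Let $\theta_0\notin Z$ satisfy Condition A.2, and let $\gamma\Lambda(\theta_0)<1$. Then $\theta_0$ has a neighborhood on which, for every admissible reward and every initial distribution, $V_\theta$ is $C^1$ in the state, $J$ is $C^1$ in $\theta$, and
\begin{equation}\label{dpg}
\nabla_\theta J(\theta)=\int_{\cS}\nabla_\theta\mu_\theta(s)\,\nabla_aQ_\theta(s,a)|_{a=\mu_\theta(s)}\,\rho_\theta(ds).
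\end{equation}
\end{theorem}

\begin{corollary}[The critical discount factor]
For almost every MDP and every $\theta\notin Z$ that satisfies Conditions A.1 and A.2, the following holds for $\gamma\ne1/\Lambda(\theta)$. The policy gradient at $\theta$ exists for all admissible rewards and all initial distributions if and only if $\gamma\Lambda(\theta)<1$.
\end{corollary}

For example, two equally likely transitions with Lipschitz constants at most $\sqrt2$ typically give a policy gradient for every discount factor, even if all trajectories separate exponentially. Some MDPs must be excluded. If $N$ equally likely transitions coincide, merging them multiplies $\Lambda$ by $\sqrt N$, and Theorem \ref{barrier} applies to the merged MDP.

Theorem \ref{main} is deduced in Appendix \ref{appC} from the following estimate.

\begin{lemma}\label{key}
For almost every MDP there is a set $Z$ of the size stated in Theorem \ref{main} with the following property. If $\theta_0\notin Z$ satisfies Condition A.2 and $\gamma\Lambda(\theta_0)<1$, then $\theta_0$ has a neighborhood $U$ such that, for each $\eps>0$, there are $C$ and $\beta<1$ with
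\[
\gamma^t\|P_\theta^te_m\|_{C^1}\le C\beta^t\br m^{1+\eps}\qquad(\theta\in U,\ t\ge0,\ m\in\Z^n).
\]
\end{lemma}

We outline the argument here and prove the lemma in Appendix \ref{appB}. We insert high-pass filters into $P_\theta^t$ and expand a high moment of its derivative as a sum over tuples of trajectories. If one step of a tuple is far from all the others, averaging over a single coefficient in \eqref{field} smooths that step, and the preceding filter makes the term negligible. In the remaining tuples every step is taken at least twice, which produces the squares in \eqref{Lambda}. To count those tuples, we show that only few words lead from a given point to nearly the same place.

\subsection{Deterministic simulators with discrete exploration}

Let $T(s,a)$ be a single deterministic transition, and add to each action one of $N$ distinct vectors $a_1,\dots,a_N$, chosen at random. Then $T_i(s,a)=T(s,a+a_i)$. Theorem \ref{main} remains true when only $T$ is perturbed, by one function of the form \eqref{field}; Appendix \ref{setup} covers both models. With an independent fair sign in each action coordinate, $N=2^{n'}$. If the closed-loop maps are $L$-Lipschitz, the condition $\gamma\Lambda<1$ then follows from $\gamma L<2^{n'/2}$.

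\subsection{Smooth rewards do not raise the threshold}

The reward in Theorem \ref{barrier} has finite smoothness. Near Example \ref{example}, trigonometric rewards already cause failure.

\begin{theorem}\label{smooth}
Let $A_1,\dots,A_N$ be as in Example \ref{example}, and let $\sqrt N/L<\gamma<1$. Suppose that the closed-loop maps are sufficiently $C^1$-close to the $A_i$, and that each has probability $1/N$. Then for every large integer $m$, the value function of at least one of the rewards $\cos2\pi mx$ and $\sin2\pi mx$ is not Lipschitz.
\end{theorem}

Appendix \ref{appD} contains the proof. The failure occurs on an open set, and $\Lambda$ is upper semicontinuous in the maps. Hence, for every $c>1$, Theorem \ref{main} becomes false if $\gamma\Lambda<1$ is replaced by $\gamma\Lambda<c$, even for smooth rewards.

\section{Related Work}

The closest work is \cite{cai}. Its range $\gamma nc\max f<1$, where $c$ bounds the entries of the Jacobian, lies inside $\gamma\Lambda<1$ for $N=1$. The sequel \cite{cai2} treats deterministic trajectories that visit finitely many states. Lipschitz bounds for value functions \cite{hinderer}, including those for mixtures of deterministic maps \cite{asadi}, use no cancellation between trajectories. Wang, Herbert and Gao \cite{wang} bound the H\"older exponent of the objective by means of the Lyapunov exponent and give non-differentiable examples. Theorem \ref{main} shows that with several transitions, the Lyapunov exponent does not determine the threshold.

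In dynamical systems, differentiability in a parameter is called linear response \cite{baladi}. Fu \cite{fu} studies it for affine maps of the line that contract on average. Spectral gaps on Sobolev spaces for random diffeomorphisms are proved under expansion hypotheses in \cite{dd,benovadia}; these do not give a threshold for pointwise differentiability. The expectation that only diagonal pairs of trajectories matter for a generic system appears in \cite{fw}, for partially expanding maps. The use of disjoint frequency cones in Theorem \ref{smooth} follows Tsujii \cite{tsujii}.

Theorems \ref{barrier} and \ref{main} are related in the same way as the Alon--Boppana bound \cite{nilli} and Friedman's theorem \cite{friedman} for regular graphs. From that subject we borrow the moment method and the exclusion of small subgraphs with two cycles \cite{friedman,mop}. Perturbing isolated points of discretized trajectories is an idea used in \cite{kh}. The last step in the proof of Theorem \ref{barrier} is Wiener's classical argument for detecting atoms.

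\section{Conclusion}

For typical MDPs with several deterministic transitions, and under Conditions A.1 and A.2, the deterministic policy gradient theorem holds below the discount factor $1/\Lambda$ and fails above it. This answers the question of \cite{cai} in that setting. We have not treated the endpoint $\gamma\Lambda=1$ or existence for singular Jacobians. For $C^\infty$ rewards we proved failure above the threshold only on open sets of examples. The constants in Lemma \ref{key} are not effective, so the sample complexity of estimating the gradient also remains open.

\begin{thebibliography}{99}
\small
\bibitem{asadi} K. Asadi, D. Misra and M. Littman. Lipschitz continuity in model-based reinforcement learning. \emph{ICML}, 2018.
\bibitem{baladi} V. Baladi. Linear response, or else. \emph{Proceedings of the ICM}, 2014.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
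\bibitem{benovadia} S. Ben Ovadia. Thermodynamic formalism out of equilibrium, part II. arXiv:2609.12068, 2026.
\bibitem{cai} Q. Cai, L. Pan and P. Tang. Deterministic policy gradients with general state transitions. arXiv:1807.03708, 2018.
\bibitem{cai2} Q. Cai, L. Pan and P. Tang. Deterministic value-policy gradients. \emph{AAAI}, 2020.
\bibitem{dd} J. DeWitt and D. Dolgopyat. Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855, 2025.
\bibitem{fw} F. Faure and T. Weich. Global normal form and asymptotic spectral gap for open partially expanding maps. \emph{Comm. Math. Phys.}, 356, 2017.
\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem{fu} J. Fu. Linear response for contracting on average iterated function systems. arXiv:2604.13111, 2026.
\bibitem{hinderer} K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. \emph{Math. Methods Oper. Res.}, 62, 2005.
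\bibitem{hsy} B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem{kl} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kh} V. Kaloshin and B. Hunt. Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. \emph{Ann. of Math.}, 165, 2007.
\bibitem{lillicrap} T. Lillicrap et al. Continuous control with deep reinforcement learning. \emph{ICLR}, 2016.
\bibitem{mop} S. Mohanty, R. O'Donnell and P. Paredes. Explicit near-Ramanujan graphs of every degree. \emph{STOC}, 2020.
\bibitem{nilli} A. Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.}, 91, 1991.
\bibitem{silver} D. Silver et al. Deterministic policy gradient algorithms. \emph{ICML}, 2014.
\bibitem{tsujii} M. Tsujii. Decay of correlations in suspension semi-flows of angle-multiplying maps. \emph{Ergodic Theory Dynam. Systems}, 28, 2008.
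\bibitem{wang} T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{barrier}}\label{appA}

Everything is evaluated at $\theta_0$ unless another parameter is shown. Constants without a subscript $\eps$ do not depend on $\eps$.

\paragraph{Step 1: sensitivity to the parameter.}
Let $v$ be the word in Condition A.1. Every state has the form $x=F_v(s)$, and
\[
\partial_\theta F_{vw}(s)=DF_w(x)\,\partial_\theta F_v(s)+(\partial_\theta F_w)(x).
\]
By Condition A.1 and compactness,
\[
f_w(x)\|DF_w(x)\|\le Cf_{vw}(s)\|\partial_\theta F_{vw}(s)\|+Cf_w(x)\|\partial_\theta F_w(x)\|.
\]
Since $\gamma\Lambda>1$, there is $c>0$ such that, for infinitely many $H$, some state $s$ and coordinates $k,l$ satisfy
\[
\sum_{|w|=H}c_w^2z_w^2\ge e^{2cH},\qquad c_w=\gamma^Hf_w(s),\quad z_w=\partial_{\theta_l}(F_w(s))_k .
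\]
We have $\sum c_w^2\le1$ and $|z_w|\le C^H$. For large $H$, splitting $|z_w|$ into dyadic ranges gives $D\in[1,C^H]$ with
\begin{equation}\label{dyadic}
D^2\sum_{|w|=H,\ |z_w|\ge D}c_w^2\ge e^{cH}.
\end{equation}

\paragraph{Step 2: uniform boundedness.}
Suppose that the theorem fails, and fix $\eps>0$. The difference quotients of $J$ at $\theta_0$ are bounded bilinear forms in $(r,p_0)$ for the norms $\|\cdot\|_\eps$ and $\|\cdot\|_{L^1}$. By assumption and linearity, they are bounded in $\theta$ for each pair. Two applications of the uniform boundedness principle give
\begin{equation}\label{ubp}
\|V_\theta-V_{\theta_0}\|_\infty\le C_\eps|\theta-\theta_0|\,\|r\|_\eps .
\end{equation}

\paragraph{Step 3: a nonnegative measure.}
Take the reward $y\mapsto e^{2\pi\mathrm imy_k}$ with $m\in\Z$. Choose $t$ with $H\le t\le C_1H$ and $\gamma^t\le1/D$. Truncate at time $t$, and split each trajectory at its last draw from the density $p$, if there is one. This gives
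\[
V_\theta(s)=\sum_{|w|\le t}\int e^{2\pi\mathrm im(F^\theta_w(y))_k}\,\nu_{w,\theta}(dy)+O(1/D),
\]
where, for the process started at $s$,
\[
\nu_{w,\theta}(dy)=\gamma^{|w|}f^\theta_w(y)\Big(\delta_s(dy)+\sum_{\tau=0}^{t-|w|-1}\gamma^{\tau+1}\,\E_\theta\big[p(y|s_\tau,\mu_\theta(s_\tau))\big]dy\Big).
\]
These measures are nonnegative, and their total mass is at most $1/(1-\gamma)$. Near $\theta_0$ they are $C^t$-Lipschitz in $\theta$ for the total variation norm, and $\|\partial_\theta^2F_w\|\le C^t$.

Let $\omega$ be the sum over $w$ of the images of $\nu_{w,\theta_0}$ under
\[
y\mapsto\big((F_w(y))_k,\ \partial_{\theta_l}(F_w(y))_k\big)\in(\R/\Z)\times\R .
\]
Obtain $\theta$ from $\theta_0$ by adding $u/(mD)$ to coordinate $l$, where $|u|\le1$. Taylor's formula gives
\[
V_\theta(s)=\int e^{2\pi\mathrm i(mx+uz/D)}\,\omega(dx,dz)+O\big(1/D+C^t/|m|\big).
\]
The error is $O(1/D)$ for $|m|\ge M_0:=\lceil DC^t\rceil$. Define a nonnegative measure on $\R/\Z$ by
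\[
\bar\omega(dx)=\int_z\Big(1-\frac{\sin(2\pi z/D)}{2\pi z/D}\Big)\,\omega(dx,dz).
\]
Averaging $V_{\theta_0}(s)-V_\theta(s)$ over $u\in[-1,1]$ and using \eqref{ubp}, we get
\[
|\widehat{\bar\omega}(m)|\le C_\eps|m|^\eps/D\qquad(|m|\ge M_0).
\]

\paragraph{Step 4: atoms.}
Each word in \eqref{dyadic} contributes a point mass of at least $c_w/2$ to $\bar\omega$. The Fej\'er kernel of order $M$ is nonnegative and equals $M$ at $0$. With $M=\lceil M_0D^2\rceil$ it follows that
\[
\frac14\sum_{|z_w|\ge D}c_w^2\le\sum_x\bar\omega(\{x\})^2\le\frac1M\sum_{|m|<M}\Big(1-\frac{|m|}M\Big)|\widehat{\bar\omega}(m)|^2\le\frac{CM_0}M+\frac{C_\eps M^{2\eps}}{D^2}.
\]
Here $M\le e^{C_2H}$, so \eqref{dyadic} gives $e^{cH}\le C_\eps e^{2C_2\eps H}$ for infinitely many $H$. This is false for $\eps<c/(2C_2)$. \qed

\section{Proof of Lemma \ref{key}}\label{appB}

\subsection{Notation and reductions}\label{setup}

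\paragraph{Edges.}
Fix a closed ball $\Theta\subset\R^d$ and let $\theta\in\Theta$. An \emph{edge} is a pair $e=(x,i)$, with source $x$, label $i$ and target $F(e)=F_i(x)$. The distance between two edges is the distance between their sources if the labels agree, and is infinite otherwise. A word and a starting point determine a \emph{path}. Its \emph{steps} are edges, counted with repetition.

For each large level $j$ we can write
\[
F(e)=\bar F(e)+\frac1{j!}\sum_c\varphi_c(e)\xi_c,
\]
where the $\xi_c$ are the coefficients of level $j$ and $\bar F$ does not involve them. The functions $\varphi_c$ depend on $\theta$ but are not random. They have two properties.
\begin{enumerate}
\item[(a)] At most $2^{Cj}$ indices $c$ occur, and $\supp\varphi_c$ has diameter at most $\ell_j=C2^{-j}$.
\item[(b)] There is a partition of unity $(\psi_c)$ on the edges, with derivatives of order $k$ bounded by $C_k2^{jk}$, such that $\varphi_c=1$ near $\supp\psi_c$.
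\end{enumerate}
For (b), rescale a translation-invariant partition of unity subordinate to the cubes $c+(-1,1)^{n+n'}$. The series \eqref{field} converges with all derivatives, uniformly over all values of the coefficients in the unit ball. These facts also hold when $T_i(s,a)=T(s,a+a_i)$ and only $T$ is perturbed. Indeed, the $a_i$ are distinct, so for fixed $\theta$ and large $j$ each coefficient affects only one label.

\paragraph{The exceptional set.}
For each $\theta$, the edges form a directed multigraph on $\cS$. Let $Z$ be the set of $\theta$ for which it has a finite connected subgraph with more edges than vertices. Connectedness ignores directions.

We bound the dimension of $Z$. It suffices to fix $\Theta$, a large level $j$, and a labelled graph with $v$ vertices and $v+1$ edges, and to consider realizations whose edges are more than $2\ell_j$ apart. Move $\theta$ and the vertices to $\eta$-nets. The target of each edge is then within $C\eta$ of the prescribed vertex. By (a) and (b), each edge has a coefficient that translates its target and affects none of the other edges. So for fixed net points the probability is $O(\eta^{n(v+1)})$.

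The expected number of parameter net points that arise is therefore $O(\eta^{-d-nv+n(v+1)})=O(\eta^{n-d})$. By Fatou's lemma, almost surely $\dim_HZ\le d-n$, and $Z$ is empty if $d<n$.

\paragraph{Localization.}
Let $\theta_0$ satisfy Condition A.2 and $\gamma\Lambda(\theta_0)<1$. Choose a rational $\gamma_1\in(\gamma,1)$ with $\gamma_1\Lambda(\theta_0)<1$. By \eqref{Lambda}, and since $\sum_{|w|=t}f_w^2\le1$, there are $t_0$, a rational $\kappa<1$, and positive trigonometric polynomials $b_w$ with rational coefficients such that
\begin{equation}\label{weights}
\sum_{|w|=t_0}b_w(x)^2\le1,\qquad \gamma_1^{t_0}f_w(x)\big(1+\|DF_w(x)\|\big)<\kappa^{t_0}b_w(x)\quad(|w|=t_0).
\end{equation}
Choose a small rational ball $\Theta$ with $\theta_0$ in its interior, and a large $j_0$. Then \eqref{weights} and Condition A.2 hold with a uniform margin, for all $\theta\in\Theta$ and all values of the coefficients of level at least $j_0$.

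There are countably many choices of these data, and their validity depends only on the levels below $j_0$. We may therefore fix the data and condition on those levels. There is now a constant $L\ge2$ such that each $F_i$ is $L$-Lipschitz in $(x,\theta)$ and
\begin{equation}\label{volume}
\mathrm{vol}(F_i^{-1}E)\le L\,\mathrm{vol}(E)\quad\text{for all Borel sets }E.
\end{equation}

For a horizon $H\to\infty$ we use the scales
\[
R=\lceil\log^2H\rceil,\qquad\delta=2^{-H^{1/3}},\qquad\ell=\ell_{\lfloor\sqrt H\rfloor}.
\]
Note that $C^R\ell=o(\delta)$ for every constant $C$.

\subsection{Few words lead to the same place}

Let $A(t,\eta)$ be the maximum, over $x$ and $y$, of the number of words of length at most $t$ with $\dist(F_wx,y)\le\eta$. Let $A^\circ(t,\eta)$ be the maximum, over $x$, of the number of words of length at most $t$ with $\dist(F_wx,F_vx)\le\eta$ for some proper prefix $v$ of $w$.

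\begin{lemma}\label{sparse}
Fix $\eps_0>0$ and a sufficiently large power of two $R_0$. Almost surely, every $\theta_0\notin Z$ in the interior of $\Theta$ has a neighborhood $U_0$ such that, for all large $H$ and all $\theta\in U_0$,
\begin{equation}\label{S}
A(t,2\delta)\le e^{\eps_0t}\quad(R_0\le t\le R),\qquad A^\circ(R_0,2\delta)\le e^{\eps_0R_0}.
\end{equation}
\end{lemma}

\begin{proof}
Put $B=d+3$ and $\eta_k=2^{-2^{k^2}}$.

\medskip
\noindent\emph{Claim 1. Almost surely, for all large $k$ and all $t\le2^k$, there are no $\theta\in\Theta$, points $x,y$, and $B$ paths from $x$ of length at most $t$ with the following properties. All the paths end within $\varrho=\eta_{k+1}^{1/2}$ of $y$. For each $\nu\le B$, path $\nu$ has a marked step at distance more than $\eta_k/2$ from all other steps of the first $\nu$ paths.}

Use a level $j=2^{k^2}+O(1)$ with $\ell_j<\eta_k/4$. The quantities $C^t$, $2^{Cj}$ and $j!$ are all $\varrho^{-o(1)}$. Given such paths, move $\theta,x,y$ to $\varrho$-nets. Steps and endpoints move by at most $\varrho^{1-o(1)}$. Pick $c_\nu$ with $\psi_{c_\nu}>0$ at the marked step of path $\nu$. These indices are distinct. For each $\nu$ there occurs the event $E_\nu$ that path $\nu$
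\begin{itemize}
\item avoids $\supp\varphi_{c_{\nu'}}$ for all $\nu'>\nu$,
\item meets $\supp\varphi_{c_\nu}$ only at its marked step, where $\varphi_{c_\nu}=1$, and
\item ends within $\varrho^{1-o(1)}$ of $y$.
\end{itemize}

Now fix the net points, words, marks and indices. The event $E_\nu$ does not depend on $\xi_{c_{\nu'}}$ for $\nu'>\nu$. On $E_\nu$ the endpoint is $F^0_v(z+\xi_{c_\nu}/j!)$. Here $v$ is the part of the word after the mark, $F^0$ is $F$ with $\xi_{c_\nu}=0$, and $z$ does not depend on $\xi_{c_\nu}$. By \eqref{volume}, the probability of $E_\nu$ given all other coefficients is at most $\varrho^{n-o(1)}$.

Integrating in the order $\nu=B,\dots,1$ bounds the probability of $\bigcap E_\nu$ by $\varrho^{nB-o(1)}$. There are $\varrho^{-d-2n-o(1)}$ choices of the fixed data, and $nB-d-2n\ge1$. The Borel--Cantelli lemma proves the claim.

\medskip
\noindent\emph{Claim 2. Let $k$ be large, $t\le2^k$ and $k'=k+2+B\lceil\log_2t\rceil$. For any $\theta,x,y$, consider the paths of length at most $t$ from $x$ that end within $\eta_{k'}$ of $y$. One can select fewer than $B$ of them so that every step of every such path is within $\eta_k$ of a selected step.}

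Otherwise, choose $B$ paths greedily, each with a step more than $\eta_k$ away from all steps of its predecessors. For $l>k$, join two steps of the first $\nu$ paths if their distance is at most $\eta_l$. The connected components have diameter at most $Bt\eta_l<\eta_k$. Let $n_\nu(l)$ count the components that contain no step of the first $\nu-1$ paths. Then $1\le n_\nu(l)\le t$, and $n_\nu(l)$ is nondecreasing in $l$.

The product $\prod_\nu n_\nu(l)$ can double at most $B\log_2t$ times. So there is $l$ with $k<l<k'$ such that $n_\nu(l+1)<2n_\nu(l)$ for all $\nu$. For each $\nu$, one of the counted components therefore does not split at index $l+1$. It has diameter at most $Bt\eta_{l+1}$, and it is more than $\eta_l$ away from all other steps of the first $\nu$ paths.

Mark the first step of path $\nu$ in this component. Delete the following letters, up to and including that of its last step in the component. The remaining steps and the endpoint move by at most $L^tBt\eta_{l+1}$. After doing this for every $\nu$, we have $B$ paths that contradict Claim 1 at index $l$.

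\medskip
\noindent\emph{Recursion.}
Apply Claim 2 with $2t$ in place of $t$. If one of the paths has length greater than $t$, then after $t$ steps it is within $\eta_k$ of one of at most $2Bt$ given points. Counting the two parts of the word separately gives
\begin{equation}\label{double}
A(2t,\eta_{k'})\le3Bt\,A(t,\eta_k)^2,\qquad k'=k+O(\log t).
\end{equation}

To start the recursion, let $\theta=\theta_0\notin Z$. The union of the paths of length at most $R_0$ from a point has at most one undirected cycle. A directed path never backtracks. It is therefore determined by its endpoints and by the number of times it crosses one fixed edge of that cycle. Hence $A(R_0,0)\le R_0+1$. A path that ends at one of its earlier points ends on the cycle, which then has at most $R_0$ vertices. Hence $A^\circ(R_0,0)\le R_0(R_0+1)$. By compactness both bounds hold with some $\eta_{k_0}$ in place of $0$, on a neighborhood $U_0$ of $\theta_0$.

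Take $k_0$ large enough for Claim 2 and iterate \eqref{double}. For $2^r\ge R_0$ we obtain $k_r=k_0+O(r^2)$ with
\[
\frac{\log A(2^r,\eta_{k_r})}{2^r}\le\frac{\log(R_0+1)}{R_0}+\sum_{2^i\ge R_0}\frac{\log(3B2^i)}{2^{i+1}}\le\frac{\eps_0}2 .
\]
For $2^r\le2R$ we have $\log(1/\eta_{k_r})\le2^{O((\log\log H)^4)}=H^{o(1)}$. Thus $\eta_{k_r}\ge2\delta$ for large $H$. Rounding $t$ up to a power of two gives \eqref{S}.
\end{proof}

\subsection{Counting tuples in which every step is repeated}

Let $b_*=\min_{w,x}b_w(x)$. Choose $\eps_0$ so small that $\kappa_1:=\kappa b_*^{-3\eps_0}$ satisfies $\kappa_2:=\kappa_1e^{\eps_0}<1$. Put $C_*=N^{2t_0}/(1-\kappa_1)$. Choose $R_0$ as in Lemma \ref{sparse}, so large that $2\sum_{i\ge R_0}\kappa_2^i\le1/(4C_*)$.

From now on $j=\lfloor\sqrt H\rfloor$, and $\bar F$ is $F$ with level $j$ removed. Let $\mathcal E_\theta$ be the event that $\bar F$ satisfies \eqref{S} with $\delta$ in place of $2\delta$. It does not depend on level $j$. For large $H$ it occurs whenever $F$ satisfies \eqref{S}.

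Fix $q$ and $t\le H$. A $q$-tuple of words of length $t$ has $M=qt$ steps, which we order word by word. Step $\alpha$ has a label $u_\alpha$. Suppose that it is also given a source $x_\alpha$, determined by the preceding letters. Write $e_\alpha=(x_\alpha,u_\alpha)$, and assume that
\[
\dist(x_{\alpha+1},\bar F(e_\alpha))\le2\ell\quad\text{within each word.}
\]
Over $R$ steps, errors of size $O(\ell)$ accumulate to $o(\delta)$.

The \emph{window} at $\alpha$ is the word $w=u_\alpha\cdots u_{\alpha+t_0-1}$. Put $b_\alpha=b_w(x_\alpha)$ if the window fits inside one word, and $b_\alpha=1$ otherwise. Call the tuple \emph{crowded} if every step is within $2\ell$ of another step.

\begin{lemma}\label{count}
On $\mathcal E_\theta$, uniformly in $t\le H$ and in the rule that assigns the sources,
\[
\sum_{\text{\rm crowded tuples}}\kappa^M\prod_\alpha b_\alpha^{1/t_0}\le e^{o(H)}.
\]
\end{lemma}

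\begin{proof}
\emph{Step 1: nearby steps mostly have equal windows.}
A graph without isolated vertices has a spanning forest of nontrivial stars. Permuting each star cyclically, we obtain for a crowded tuple a permutation $\sigma$ of its steps, without fixed points, such that $\dist(e_\alpha,e_{\sigma(\alpha)})\le4\ell$. Read windows cyclically in $\Z/M\Z$, and let $X$ count the $\alpha$ whose window differs from that of $\sigma(\alpha)$.

Start a Markov chain at a uniform $\alpha_0$. Given $\alpha_i$, choose $\alpha_i'\in\{\alpha_i,\sigma(\alpha_i)\}$ by a fair coin, record the window $w^i$ at $\alpha_i'$, and set $\alpha_{i+1}=\alpha_i'+t_0$. All the $\alpha_i$ and $\alpha_i'$ are uniform. Make $r=\lfloor R/t_0\rfloor$ moves. The conditional Shannon entropy satisfies
\[
\mathrm{Ent}(w^0\cdots w^{r-1}\mid\alpha_0)\ge\sum_{i<r}\mathrm{Ent}(w^i\mid\alpha_i)=\frac{rX}M\log2 .
\]

Except with probability at most $qR/M$, no $\alpha_i'$ is among the last $t_0$ steps of a word. In that case the recorded word leads under $\bar F$ from $x_{\alpha_0}$ to within $\delta$ of $x_{\alpha_r}$. Given $\alpha_0$, there are at most $Me^{\eps_0R}$ such words. The entropy is therefore at most $\log(2M)+\eps_0R+(qR/M)R\log N$. Since $\log(2M)=o(R)$, we get
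\begin{equation}\label{X}
X\le3\eps_0t_0M+o(H).
\end{equation}

\emph{Step 2: squaring the weights.}
Call a step \emph{old} if it is within $4\ell$ of an earlier step, and \emph{new} otherwise. If $\alpha$ is new, then $\sigma(\alpha)$ is old. Apart from at most $X+2qt_0$ steps, we have $b_{\sigma(\alpha)}\le(1+C\ell)b_\alpha$. For every step, $b_{\sigma(\alpha)}\le1\le b_\alpha/b_*$. By \eqref{X},
\[
\kappa^M\prod_\alpha b_\alpha^{1/t_0}\le e^{o(H)}\kappa_1^M\prod_{\alpha\text{ new}}b_\alpha^{2/t_0}\le e^{o(H)}\sum_{\iota=0}^{t_0-1}\ \kappa_1^M\prod_{\substack{\alpha\text{ new}\\ \alpha\equiv\iota\ (\mathrm{mod}\ t_0)}}b_\alpha^2 .
\]
We fix $\iota$ and sum the last weight over all tuples, crowded or not.

\emph{Step 3: parsing.}
Cut each word into phrases, starting from its end. If the last remaining step is new, remove the maximal run of new steps that ends there, and call it a \emph{free} phrase. If the last remaining step $\alpha$ is old, take the latest earlier step $\alpha'$ within $4\ell$ of it, and remove a \emph{forced} phrase as follows.
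\begin{enumerate}
\item If $\alpha'$ is in the same word and $\alpha-\alpha'<R_0$, remove $R_0$ steps. This phrase ends near one of its own earlier points.
\item If $\alpha'$ is in the same word and $R_0\le\alpha-\alpha'\le R$, remove $\alpha-\alpha'$ steps. This phrase ends near its starting point.
\item Otherwise, remove $R$ steps. This phrase ends near the target of a step that precedes the phrase.
\end{enumerate}
If too few steps remain, they form an initial phrase, for which there are at most $RN^R$ choices.

Now sum from left to right. Fix all the letters before a phrase, including the earlier words. On $\mathcal E_\theta$, the forced phrases that can follow have total weight at most
\[
\kappa_2^{R_0}+\sum_{i\ge R_0}\kappa_2^i+qH\kappa_2^R\le\frac1{2C_*}
\]
for large $H$. Here we bounded the factors $b_\alpha^2$ by $1$.

In a free phrase, keep only the factors $b_\alpha^2$ whose windows lie inside it. These windows are disjoint and cover all but at most $2t_0$ letters. By \eqref{weights}, the free phrases that can follow, including the empty one, have total weight at most $\sum_{i\ge0}\kappa_1^iN^{2t_0}=C_*$.

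Two free phrases are never adjacent. So one word contributes at most $RN^RC_*\sum_{i\ge0}2^{-i}$, and $q$ words contribute at most $(2C_*RN^R)^q=e^{o(H)}$.
\end{proof}

\subsection{Cancellation at an isolated step}

Fix a rational $\eps\in(0,1)$ and put $\lambda=e^{\eps H}$. Let $\Pi$ be the Fourier multiplier with symbol $\phi(m/\lambda)$, where $\phi:\R^n\to[0,1]$ is smooth, even, compactly supported and equal to $1$ near $0$. Then
\[
(1-\Pi)u(x)=\int u(x+h)\,\tau(dh)
\]
for a signed measure $\tau$ on $\R^n$. This measure annihilates all polynomials, and $\int|h|^i\,d|\tau|\le C_i\lambda^{-i}$ for all $i\ge0$.

Let $D_\alpha=1-\Pi$ if $R$ divides $\alpha-1$, and $D_\alpha=1$ otherwise. Define
\[
W_0=1,\qquad W_t=(D_1\gamma_1P_\theta)(D_2\gamma_1P_\theta)\cdots(D_t\gamma_1P_\theta).
\]
For $t\le H$, the norm of $W_t$ on $C^0$ is at most $C^{H/R+1}=e^{o(H)}$.

\begin{lemma}\label{moment}
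Fix an even $q$. Let $v$ be the real or imaginary part of $e_m$, and let $Y$ be a first partial derivative of $W_tv$ at $s$. Let $\E_j$ denote expectation over level $j$. On $\mathcal E_\theta$,
\[
\E_jY^q\le e^{o(H)}\br m^q,
\]
uniformly in $\theta\in\Theta$, $s$, $m$, $t\le H$ and the other coefficients.
\end{lemma}

\begin{proof}
\emph{Expansion.}
For a word $u$ of length $t$, put $x_1=s+h_1$ and $x_{\alpha+1}=F_{u_\alpha}(x_\alpha)+h_{\alpha+1}$. The \emph{jump} $h_\alpha$ is zero if $D_\alpha=1$, and is integrated against $\tau$ otherwise. Then $Y$ is the sum over $u$ of the integrals of
\[
G_u=\gamma_1^t\,\partial_{s_k}\Big[v(F_{u_t}x_t)\prod_{\alpha=1}^tf_{u_\alpha}(x_\alpha)\Big].
\]
The product rule gives $t+1$ terms. Each is a product of the probabilities (at most one of them differentiated), an initial string of Jacobians, and $v$ or its gradient. In particular, $|G_u|\le C^H\br m$ for all jumps.

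Suppose that all jumps have size at most $\ell$. Cut each term into blocks of length $t_0$, with any offset. For large $H$, the strict inequality in \eqref{weights} bounds all but three blocks by $\kappa^{t_0}b_\alpha$, where $\alpha$ is the first step of the block. The other blocks cost a constant. The geometric mean over the $t_0$ offsets gives
\begin{equation}\label{G}
|G_u|\le CH\br m\,\kappa^t\prod_\alpha b_\alpha^{1/t_0}.
\end{equation}

Expand $Y^q$ over $q$-tuples of words, each word with its own jumps, and let $G$ be the product of the $q$ factors $G_u$. The measure on all the jumps has total variation $e^{o(H)}$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Set
\[
I_\alpha=\prod_{\alpha'\ne\alpha}\big(1-\chi(\dist(e_\alpha,e_{\alpha'})/\ell)\big),
\]
where $\alpha$ and $\alpha'$ now range over all $qt$ steps. Insert the identity
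\begin{equation}\label{partition}
1=\prod_\alpha(1-I_\alpha)+\sum_\alpha\sum_c\psi_c(e_\alpha)\,I_\alpha\prod_{\alpha'<\alpha}(1-I_{\alpha'}).
\end{equation}

\emph{The first term.}
It vanishes unless the tuple is crowded. If all jumps have size at most $\ell$, then \eqref{G} and Lemma \ref{count} bound its contribution by $e^{o(H)}\br m^q$, for every value of the level-$j$ coefficients. The remaining jumps have total variation at most $e^{o(H)}(\lambda\ell)^{-i}$ for every fixed $i$. For large $i$ this absorbs the crude bound $(NC)^{qH}$.

\emph{The other terms.}
Fix the tuple, $\alpha$ and $c$. Let $F^0$ be $F$ with $\xi_c=0$. For $y\in\cS$, define a modified configuration in which step $\alpha$ has target $y$ and all other steps use $F^0$.

Suppose that $\psi_c(e_\alpha)I_\alpha\ne0$, either in the true configuration or in the modified one with
\[
y=F^0(e_\alpha)+\xi_c/j!.
\]
By (a) and (b), no other step meets $\supp\varphi_c$, and $\varphi_c=1$ near $e_\alpha$. The two configurations then coincide, and so do their Jacobians. Thus the integrand always equals its value on the modified configuration, computed with the Jacobians of $F^0$. Expectation over $\xi_c$ becomes integration in $y$ against $\pi_j(y-F^0(e_\alpha))$, where $\pi_j$ is the density of $\xi_c/j!$.

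Let $h$ be the last integrated jump at or before $\alpha$ in its word. Fix all other jumps and coefficients, and let $\Phi(h)$ be this expectation. For fixed $y$, the variable $h$ moves at most $R$ sources, the last of which is $x_\alpha$. It moves no endpoint, so differentiating in $h$ puts no further derivative on $v$.

For each fixed order, the derivatives of these sources in $h$ are $e^{O(R)}$. The derivatives of the cutoffs in \eqref{partition} are bounded by powers of $H/\ell$, and those of $\pi_j$ by powers of $j!$. All these quantities are $e^{o(H)}$. Finally, $G$ is a sum of at most $C^{qH}$ products of $O(qH)$ factors, and a derivative of order $i$ affects at most $i$ factors in each product. Therefore
\[
\|\Phi\|_{C^i}\le C^{qH}e^{o(H)}\br m^q\quad\text{for every fixed }i,
\]
with $C$ independent of $i$. Since $\tau$ annihilates polynomials, Taylor's formula gives
\[
\Big|\int\Phi\,d\tau\Big|\le\lambda^{-i}C^{qH}e^{o(H)}\br m^q .
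\]
There are at most $N^{qH}qH2^{Cj}$ choices of the tuple, $\alpha$ and $c$. For large enough $i$, their total contribution is at most $\br m^q$ when $H$ is large.
\end{proof}

\subsection{End of the proof}

As a function of $(s,\theta)$, the derivative $Y$ is $C^H\br m^2$-Lipschitz. Take a net in $\cS\times\Theta$ of mesh $(C^H\br m^2)^{-1}$. At each net point, Lemma \ref{moment} and Markov's inequality give
\[
\mathbb P\big(\mathcal E_\theta\text{ and }|Y|>e^{\eps H/2}\br m^{1+\eps}\big)\le e^{-q\eps H/2+o(H)}\br m^{-q\eps}.
\]
For large $q$, this is summable over the net, over $m$, over $t\le H$ and over $H$. We apply the Borel--Cantelli lemma for every rational $\eps$.

Let $\theta_0\notin Z$, let $U_0$ be given by Lemma \ref{sparse}, and let $U$ be a neighborhood of $\theta_0$ with closure in the interior of $U_0$. For large $H$, the event $\mathcal E_\theta$ occurs at every net point with $\theta\in U_0$. So for all large $H$,
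\begin{equation}\label{W}
\|W_te_m\|_{C^1}\le e^{\eps H}\br m^{1+\eps}\qquad(\theta\in U,\ t\le H,\ m\in\Z^n).
\end{equation}

It remains to remove the filters. Telescoping gives
\[
(\gamma_1P_\theta)^H=W_H+\sum_{0\le t<H,\ R\mid t}W_t\,\Pi\,(\gamma_1P_\theta)^{H-t}.
\]
The operator $P_\theta$ does not increase the sup norm. Hence $\Pi(\gamma_1P_\theta)^{H-t}e_m$ is a combination of $O(\lambda^n)$ Fourier modes of frequency $O(\lambda)$, with coefficients of modulus at most $1$. By \eqref{W},
\[
\|(\gamma_1P_\theta)^He_m\|_{C^1}\le e^{\eps H}\br m^{1+\eps}+CHe^{\eps H}\lambda^{n+2}\le Ce^{(n+4)\eps H}\br m^{1+\eps}.
\]
The finitely many small $H$ are absorbed in $C$. For small $\eps$ we have $\beta=e^{(n+4)\eps}\gamma/\gamma_1<1$, which gives the lemma. Larger values of $\eps$ follow by monotonicity. \qed

\section{Proof of Theorem \ref{main}}\label{appC}

Take a bounded neighborhood $U$ from Lemma \ref{key}. The function $V_\theta(s)$ is jointly continuous, being a uniformly convergent series of continuous functions. Put $u_\theta=r_\theta+\gamma K_\theta V_\theta$. Since $p$ is smooth and $r$ is admissible, $\theta\mapsto u_\theta$ is continuous into $C^1$, and $\|u_\theta\|_\eps$ is bounded on $U$ for some $\eps>0$.

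By \eqref{bellman}, $V_\theta=\sum_t\gamma^tP_\theta^tu_\theta$. Expanding $u_\theta$ in its Fourier series, Lemma \ref{key} shows that this series converges in $C^1$, uniformly on $U$. So $\theta\mapsto V_\theta$ is continuous into $C^1(\cS)$. It follows that
\[
Q_\theta(s,a)=r(s,a)+\gamma\sum_if_i(s,a)V_\theta(T_i(s,a))+\gamma\int p(s'|s,a)V_\theta(s')\,ds'
\]
is differentiable in $a$, with gradient jointly continuous in $(\theta,s,a)$.

Subtracting the Bellman equations at $\theta'$ and $\theta$ gives the performance difference identity \cite{kl},
\[
J(\theta')-J(\theta)=\int\big[Q_\theta(s,\mu_{\theta'}(s))-Q_\theta(s,\mu_\theta(s))\big]\,\rho_{\theta'}(ds).
\]
The integrand equals $(\theta'-\theta)\cdot\nabla_\theta\mu_\theta(s)\nabla_aQ_\theta(s,\mu_\theta(s))+o(|\theta'-\theta|)$, uniformly in $s$. The measure $\rho_\theta$ is weakly continuous in $\theta$, because the law of each $s_t$ is. This proves \eqref{dpg} and the continuity of its right-hand side. \qed

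\section{Proof of Theorem \ref{smooth}}\label{appD}

Write frequencies as $\zeta=(\xi,\eta)\in\Z\times\Z^N$, and call $\eta/\xi$ the slope. We have $A_i^{\mathsf T}\zeta=(L\xi,\eta+\xi\mathbf e_i)$, so $A_i^{\mathsf T}$ acts on slopes by $\sigma\mapsto(\sigma+\mathbf e_i)/L$.

The $N$ images of $\Sigma=[-1/5,3/5]^N$ lie in the interior of $\Sigma$. In the $i$th image, coordinate $i$ is positive and strictly larger than the others. These images therefore have disjoint compact neighborhoods $\Sigma_i\subset\Sigma\setminus\{0\}$. Let $\Pi$ and $\Pi_i$ be the orthogonal projections onto the frequencies with slopes in $\Sigma$ and $\Sigma_i$.

We use one fact repeatedly. Suppose that $DF(s)^{\mathsf T}$ maps the nonzero vectors of a closed cone $\Gamma$ into the interior of a cone $\Gamma'$, for every $s$. Then the corresponding projections satisfy
\begin{equation}\label{cone}
\|(1-\Pi_{\Gamma'})((\Pi_\Gamma u)\circ F)\|_{H^1}\le C_F\|u\|_{L^2}.
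\end{equation}
Indeed, $|DF^{\mathsf T}\zeta-\zeta'|\ge c(|\zeta|+|\zeta'|)$ for $\zeta\in\Gamma$ and $\zeta'\notin\Gamma'$. Integration by parts then shows that the matrix entries of this operator decay faster than any power.

Let $V$ be the value function of $r=e^{2\pi\mathrm imx}$. Suppose that $V\in H^1$ for arbitrarily large $m$. Below, $\|\cdot\|$ is the $L^2$ norm and $O(1)$ is uniform in $m$. Note that $\|V\|=O(1)$.

\paragraph{The part outside the cone is bounded.}
Let $t\ge3$ and $\Gamma=\{L^t|\xi|\ge20|\eta|_\infty\}$. This cone contains all frequencies with slope in $\Sigma$. For $|w|=t$, the matrix $A_w^{\mathsf T}$ sends slope $0$ into $[0,1/2]^N$, and hence sends $\Gamma$ to slopes in $[-1/20,11/20]^N$. Outside $\Gamma$ we have $|A_w^{\mathsf T}\zeta|\le C_0|\zeta|$, with $C_0$ depending only on $N$.

Fix $t$ with $2C_0\gamma^t\le1/2$. The maps $A_w$ preserve volume. So if the $F_i$ are close enough to the $A_i$, then $\|\nabla(u\circ F_w)\|\le2C_0\|\nabla u\|$ for every $u$ with frequencies outside $\Gamma$. Apply $1-\Pi$ to $V=\sum_{k<t}\gamma^kP^kr+\gamma^tP^tV$, and use \eqref{cone} and $r=\Pi r$. This gives
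\[
\|\nabla(1-\Pi)V\|\le\tfrac12\|\nabla(1-\Pi)V\|+O(1).
\]
Thus $(1-\Pi)V$ is $O(1)$ in $H^1$.

\paragraph{The part inside the cone gives a contradiction.}
By the Bellman equation and \eqref{cone},
\[
\Pi V=r+\frac\gamma N\sum_i\Pi_i\big((\Pi V)\circ F_i\big)+O_{H^1}(1).
\]
The $N+1$ displayed terms on the right have disjoint sets of frequencies. Put $Y=\|\partial_x\Pi V\|$, so that $\|\nabla\Pi V\|\le CY$. Choose $L'<L$ with $\beta:=\gamma L'/\sqrt N>1$. If $F_i$ is close enough to $A_i$, then $\|\partial_x((\Pi V)\circ F_i)\|\ge L'Y$. Orthogonality and \eqref{cone} give
\[
Y+O(1)\ge\big(4\pi^2m^2+\beta^2Y^2\big)^{1/2}.
\]
Since $\beta>1$, this forces $Y=O(1)$, and then $m=O(1)$, a contradiction. So for all large $m$, the real or the imaginary part of $V$ is not in $H^1$, and hence is not Lipschitz. \qed

\end{document}
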